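# Guaranteed Uncertainty Propagation for Nonexpansive Systems with a Nearly Optimal Number of Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often the dynamics of a stochastic system must be evaluated in order to predict its state distributions with a deterministic guarantee in Wasserstein distance. The system is $x_{t+1}=f(x_t)+\xi_{t+1}$ in a fixed dimension $n$. The map $f$ has bounded range and Euclidean Lipschitz constant $L\in[1/2,1]$, the initial state is bounded, and the noise is bounded and centered with variance at most $\sigma^2$. For horizon $T$, put $H=\min\{T,1/(1-L)\}$. We prove that the worst-case number of evaluations needed for a small error $\delta$ in $2$-Wasserstein distance is
$$\delta^{-n}(1+\sigma^2H)^{(n-1)/2},$$
up to a factor polylogarithmic in $H/\delta$. Apart from that factor, the horizon matters only through the accumulated noise variance. No differentiability is assumed. The upper bound is attained by one surrogate map, which tracks the trajectories for all initial conditions and all disturbances within a given budget. For isotropic Gaussian noise of any intensity $\sigma\in(0,1]$, it follows that the distributions at all times cost as many evaluations as a single step, up to a factor polylogarithmic in $1/(\sigma\delta)$. Our bounds count evaluations of $f$, not arithmetic operations.

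## 1. Introduction

A safety argument for a stochastic system often needs the state distribution far into the future, together with an error bound that cannot fail. The dynamics may be available only through a simulator, an experiment or a large learned model, and every evaluation then has a price. Long horizons are most demanding when the system forgets slowly, as lightly damped or finely sampled systems do. This raises the question that we answer here: how many evaluations of the dynamics does a guaranteed long-horizon prediction require?

Figueiredo, Adams, Mohajerin Esfahani and Laurenti [1] obtain such predictions by quantizing the distribution at every step and evaluating the dynamics at the quantization locations. For dynamics with Lipschitz constant $L\le1$, their bound amplifies the quantization error by up to $H=\min\{T,1/(1-L)\}$. Theorems 6.2 and 7.1 of [1] then certify an error $\delta$ with order $(H/\delta)^n$ locations per step, where $n$ is the joint dimension of state and noise. This leaves open how much of the dependence on $H$ belongs to the problem and how much to the method.

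We show that, up to logarithms, the optimal total is $\delta^{-n}(1+\sigma^2H)^{(n-1)/2}$. For noise of order one, the factor $H^n$ becomes $H^{(n-1)/2}$. In the diffusive regime $\sigma^2H\asymp1$, the noise can still move the state across the whole domain, yet the dependence on the horizon becomes polylogarithmic. For large $H$, all state distributions are then determined by fewer evaluations than it takes to simulate one trajectory for $H$ steps.

The main difficulty comes from rare states. Noise may push a trajectory into a thin boundary layer, or start a short excursion, and such events can determine the long-run drift. We prove that they are organized by approximately conserved quadratic forms. Removing one form at a time shows that a polylogarithmic number of anisotropic grids resolves all of them.

Our contributions, all for fixed dimension and Euclidean nonexpansive maps with bounded range, are the following.

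- **Evaluation complexity:** upper and lower bounds for deterministic algorithms that match up to a polylogarithmic factor, jointly in accuracy, horizon, contraction rate and variance of the bounded noise (Theorem 5.1). For noise of order one they match up to a constant (Proposition 5.3).
- **One surrogate for all disturbances:** a map that reproduces trajectories in mean square, uniformly over bounded initial conditions and bounded disturbances within a budget (Theorem 5.2). It gives infinite-horizon predictions under isotropic Gaussian noise (Corollary 5.4).
- **Structure of noisy trajectories:** a clustering theorem that also controls sets of very small occupation measure (Theorem 6.1).

Section 4 formulates the problem, Section 5 states the bounds, and Section 6 describes the algorithm. The proofs are in the Appendix.

## 2. Related Works

The propagation of Wasserstein ambiguity sets is studied in [2]. The closest work to ours is [1], which has been extended to additive noise [3], model predictive control [4] and motion planning [5]. These methods, like recursive quantization [6], bound the error of each step and accumulate the bounds. Replacing nearest-point quantization by unbiased rounding, as in dual quantization [7], makes the errors add in squares. For nonexpansive maps this gives order $(\sqrt H/\delta)^n$ evaluations on a fixed grid, which is the best earlier general bound known to us. The complexity of quadrature for marginals of stochastic differential equations is studied in [8], for smoothness classes of coefficients.

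For a fixed point of a Euclidean contraction, cutting-plane methods achieve a cost logarithmic in $1/(1-L)$ [9], and query bounds of this kind now hold for all $\ell_p$ norms [10]. A fixed point determines neither the transient nor the stationary distributions of a noisy system. We use cutting planes only to place individual evaluations.

Several of our tools have classical origins. We use Minty's correspondence between nonexpansive and monotone maps [11], the minimax proof of Kirszbraun's theorem [12], and the calculus of enlargements of monotone operators [13]. A qualitative ancestor of Theorem 6.1 is the fact that contraction semigroups act isometrically on their limit sets [14]. Evaluating only on the walls of a grid resembles Arora's portals [15]. The outer loop of our algorithm resembles policy covers [16], and its analysis uses the determinant argument for barycentric spanners [17].

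## 3. Preliminaries

### 3.1. Notation

The norm $|\cdot|$ is Euclidean, and $\mathcal B_r$ is the closed ball of radius $r$ about the origin. *Nonexpansive* means $1$-Lipschitz. The letters $c,C$ denote positive constants that depend only on the dimension and may change from line to line. Numbered constants are fixed. The $2$-Wasserstein distance $\mathbb W_2(\mathbb P,\mathbb Q)$ is the infimum of $(\mathbb E|X-Y|^2)^{1/2}$ over $X\sim\mathbb P$ and $Y\sim\mathbb Q$.

### 3.2. Geometry of nonexpansive data

For input–output pairs $p=(x,y)$ and $p'=(x',y')$ in $\mathbb R^n\times\mathbb R^n$, define
$$[p,p']=\langle x,x'\rangle-\langle y,y'\rangle,\qquad Q(p)=[p,p].$$
A map is nonexpansive exactly when $Q(p-p')\ge0$ for all $p,p'$ on its graph. If $P$ is a finitely valued random pair with mean $\bar p$, then
$$\mathbb E\,Q(P-p)=Q(\bar p-p)+\mathbb E\,Q(P-\bar p).\tag{1}$$

Suppose that a nonexpansive $f:\mathbb R^n\to\mathcal B_1$ has been evaluated at finitely many points, giving a set $\mathcal S$ of graph points. The pairs consistent with these data form the set
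$$\Gamma=\{p\in\mathbb R^n\times\mathcal B_1:\ Q(p-p')\ge0\text{ for all }p'\in\mathcal S\}.$$
It contains the graph of $f$ and shrinks as data are added. The *defect* of an arbitrary pair $p$ is
$$D(p)=\sup_{p'\in\Gamma}\big(-Q(p-p')\big)\in[0,\infty).$$
Any two pairs satisfy
$$Q(p-p')\ge-2D(p)-2D(p').\tag{2}$$
Indeed, let $\bar p=(p+p')/2$, and let $q$ be the graph point with the same input as $\bar p$. Then $Q(\bar p-q)\le0$, so (1) gives $Q(p-q)+Q(p'-q)\le\frac12Q(p-p')$.

### 3.3. Two standard tools

**Nets** [18]. Let a Borel probability measure on $\mathbb R^{2n}$ be concentrated on a set $A$, and let $\beta\in(0,1)$. Some subset of $A$ with at most $C\beta^{-2}$ points meets every parallelotope, possibly degenerate, of measure at least $\beta$. We call it a *$\beta$-net*.

**Ellipsoid method** [19]. Start the central-cut ellipsoid method from a ball of radius $r_2$. If that ball contains a ball of radius $r_1$ which every cut retains, then at most $C\log(2r_2/r_1)$ cuts can occur.

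## 4. Problem Formulation

Consider the system
$$x_{t+1}=f(x_t)+\xi_{t+1},\qquad x_0\in\mathcal B_2,\quad \xi_t\in\mathcal B_1,\tag{3}$$
where $f:\mathbb R^n\to\mathcal B_1$ is $L$-Lipschitz and $L\le1$. Its states remain in $\mathcal B_2$. Let $\mathbb P_t$ be the distribution of $x_t$.

**Problem 1.** The distribution of $x_0$ is known. The noise is i.i.d. and independent of $x_0$, and its known distribution satisfies $\mathbb E\xi_t=0$ and $\mathbb E|\xi_t|^2\le\sigma^2$. Given $\delta>0$ and $T\in\{1,2,\dots,\infty\}$, evaluate $f$ at adaptively chosen points and return discrete distributions $\hat{\mathbb P}_t$ such that
$$\mathbb W_2(\mathbb P_t,\hat{\mathbb P}_t)\le\delta\qquad\text{for all integers }0\le t\le T.$$
The algorithm must be deterministic and correct for every admissible $f$.

Let $N(\delta,\sigma,L,T)$ be the least total number of evaluations that suffices, in the worst case over $f$ and the two known distributions. Computations that do not evaluate $f$ are not charged. Throughout, $H=\min\{T,1/(1-L)\}$.

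**Example 1 (Non-additive noise).** The model of [1] is $z_{t+1}=F(z_t,\omega_t)$, with $z_t\in\mathbb R^d$ and $\omega_t\in\mathbb R^q$. Suppose that $F$ is jointly $L$-Lipschitz, that states and noise lie in unit balls, and that the noise is centered. Extend $F$ by projecting onto these balls. We obtain (3) with
$$n=d+q,\qquad x_t=(z_t,\omega_t),\qquad f=(F,0),\qquad \xi_t=(0,\omega_t).$$

**Approach.** We construct a surrogate whose error may be large at some states, but whose accumulated error along any trajectory is a small multiple of the energy that the trajectory receives. Whenever the current surrogate violates this property, the violation tells us where to evaluate $f$ next. The clustering theorem shows that this can happen only polylogarithmically often.

## 5. Bounds on the Number of Evaluations

**Theorem 5.1 (Evaluation complexity).** *Let $\delta\in(0,1/200]$, $\sigma\in[0,1]$, $L\in[1/2,1]$ and $H<\infty$. Then*
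$$c\,\delta^{-n}(1+\sigma^2H)^{\frac{n-1}2}\ \le\ N(\delta,\sigma,L,T)\ \le\ C\,\delta^{-n}(1+\sigma^2H)^{\frac{n-1}2}\log^C(H/\delta).$$

When $\sigma^2H\ge16$, the proof gives the same lower bound within the class of Example 1, for every split $n=d+q$ with $d,q\ge1$. The upper bound follows from a stronger result, in which the algorithm knows neither the initial distribution nor the noise distribution.

**Theorem 5.2 (One surrogate for all disturbances).** *Let $T<\infty$, $V\in[0,2T]$ and $\delta\in(0,1/2]$. There is a deterministic algorithm that evaluates any nonexpansive $f:\mathbb R^n\to\mathcal B_1$ at most*
$$C\,\delta^{-n}(1+V)^{\frac{n-1}2}\log^C(2T/\delta)$$
*times and returns a Borel map $g:\mathcal B_2\to\mathcal B_1$ with the following property. Let $(\mathcal F_t)$ be any filtration, let $x_0\in\mathcal B_2$ be $\mathcal F_0$-measurable, and let $\xi_t\in\mathcal B_1$ be adapted with*
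$$\sum_{t=1}^T\mathbb E\Big(|\xi_t|^2+\big|\mathbb E[\xi_t\mid\mathcal F_{t-1}]\big|\Big)\le V.\tag{4}$$
*Then the solution of (3) and the process $\hat x_0=x_0$, $\hat x_{t+1}=g(\hat x_t)+\xi_{t+1}$ satisfy*
$$\mathbb E\max_{t\le T}|x_t-\hat x_t|^2\le\delta^2.$$

Condition (4) allows dependent noise, biased noise and control inputs.

**Remark 1 (Ambiguity sets).** Take any family of initial conditions and disturbances that satisfy the assumptions of Theorem 5.2. Replacing $f$ by $g$ moves each resulting state distribution by at most $\delta$. The radius of the propagated ambiguity set, about any center, therefore changes by at most $\delta$. This is a multi-step counterpart of the accuracy requirement in Problem 1 of [1], and it needs no further evaluations.

### 5.1. Noise of order one

If $\sigma$ is bounded below, an explicit set of locations attains the lower bound up to a constant. The locations are fine grids on the walls of a coarse grid, which explains the exponent $n-1$.

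**Proposition 5.3 (Evaluation on walls).** *Let $\delta\in(0,1]$ and $H<\infty$. There is a fixed set of at most $C\delta^{-n}H^{(n-1)/2}$ points such that the values of any $L$-Lipschitz $f:\mathbb R^n\to\mathcal B_1$ on it determine a Borel surrogate $g$ with $|x_t-\hat x_t|\le\delta$. This holds for all $t\le T$, all $x_0\in\mathcal B_2$ and all sequences $\xi_t\in\mathcal B_1$.*

### 5.2. Isotropic noise and infinite horizon

Isotropic noise makes the system forget its initial state once the accumulated variance is of order one. No strict contraction is then needed.

**Corollary 5.4 (Gaussian noise).** *Let $f:\mathbb R^n\to\mathcal B_1$ be nonexpansive, and let $x_0\in\mathcal B_2$ have a known distribution. Replace the noise in (3) by independent $\mathcal N(0,\sigma^2I)$ vectors, where $\sigma\in(0,1]$. For $\delta\in(0,1/2]$, a deterministic algorithm with*
$$C\,\delta^{-n}\log^C\!\big(2/(\sigma\delta)\big)$$
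*evaluations returns discrete distributions within $\mathbb W_2$-distance $\delta$ of every $\mathbb P_t$, $t\ge0$, and of the stationary distribution.*

For small $\delta$, approximating $\mathbb P_1$ alone can require $c\,\delta^{-n}$ evaluations (Appendix A.7).

## 6. Selecting the Evaluation Locations

### 6.1. Clustering of occupation measures

The following definition abstracts the input–output pairs visited by a noisy nonexpansive system.

**Definition 1 (Balanced family).** Let $(\Omega,\mu)$ be a finite measure space and let $E>0$. A measurable map $p=(x,y):\Omega\to\mathcal B_r\times\mathcal B_r\subset\mathbb R^k\times\mathbb R^k$ is *$E$-balanced with radius $r$* if both conditions below hold. Primes denote values at a second point of $\Omega$.

1. There is a measurable $a\ge0$ with $\int a\,d\mu\le E$ such that $[p,p']\le a+a'$ and $Q(p)\ge-2a$ everywhere.
2. We have $\int(\varphi(y)-\varphi(x))\,d\mu\le E$ for every $r$-Lipschitz $\varphi:\mathcal B_r\to\mathbb R$ such that $\varphi+|\cdot|^2$ is convex.

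The first condition expresses approximate nonexpansiveness about a fixed point. The second says that inputs and outputs have nearly the same distribution.

**Theorem 6.1 (Clustering).** *Let $p$ be $E$-balanced with radius $r$ in dimension $k$. Let $J\ge1$ be an integer, let $\ell\ge2^{-J}r^2$, and let $A\subset\Omega$ satisfy $\mu(A)\ge E/\ell$. Then there is $A'\subset A$ with*
$$\mu(A')\ge\frac{\mu(A)}{CJ^k}\qquad\text{and}\qquad |[p,p']|\le CJ^k\ell\quad\text{on }A'\times A'.$$

Averaging the two conditions directly bounds the mean of $|[p,p']|$ on $A\times A$ by $CE\mu(\Omega)/\mu(A)^2$. On a large part of $A$, the theorem replaces the factor $\mu(\Omega)/\mu(A)$ in this bound by a power of $J$. For rare states, that factor can be polynomial in the horizon.

### 6.2. Local surrogates

Fix $\delta,\kappa,s\in(0,1]$. In the application, $\kappa\asymp1/(1+V)$ and $s=1/T$. The *level* of a pair $p=(x,y)$ is
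$$\lambda(p)=\max\Big\{D(p),\ \ \kappa^{-1}\sup_{p'\in\Gamma,\ |x-x'|>\delta}\big(-Q(p-p')\big)\Big\}.$$
It is lower semicontinuous, is convex in $y$, and does not increase as data are added. If $y\in\mathcal B_1$, then $\lambda(p)\le4/\kappa$. By definition,
$$|y-f(x')|^2\le|x-x'|^2+\kappa\lambda(x,y)\qquad\text{whenever }|x-x'|>\delta.\tag{5}$$

A *reference* is a tuple $\Sigma=(p_0,\dots,p_n)$ of pairs in $\mathcal B_3\times\mathcal B_1$ with affinely independent inputs $x^0,\dots,x^n$. It defines coordinates $\theta$ by
$$x=x^0+\sum_{i=1}^n\theta_i(x^i-x^0),$$
and it *covers* $x$ if $\theta\in[-2,2]^n$. When the reference is created, we fix
$$\ell_\Sigma=s+\max_iD(p_i)+\max_{i,j}|Q(p_i-p_j)|,\qquad e_\Sigma(p)=3\ell_\Sigma+\frac1{n+1}\sum_{i=0}^nQ(p-p_i).$$
The function $e_\Sigma$ is concave in $y$.

**Proposition 6.2 (Refining a reference).** *There are constants $c_0,C_0$ with the following property. Let $\rho\le c_0\delta$, where $1/\rho$ is a positive integer. For any reference $\Sigma$, one can make at most*
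$$C\rho^{-n}\kappa^{-\frac{n-1}2}\log^2\frac2{\rho\kappa s}$$
*evaluations, after which every $x$ covered by $\Sigma$ admits a $y$ with $e_\Sigma(x,y)>0$ and $\lambda(x,y)\le C_0\rho^2e_\Sigma(x,y)$.*

**Lemma 6.3 (Combining references).** *Suppose that at most $m$ references have been refined and that $4C_0m\rho^2\le1$. For every $x\in\mathcal B_2$ there is $y\in\mathcal B_1$ such that*
$$\lambda(x,y)\le2C_0m\rho^2e_\Sigma(x,y)\quad\text{for every refined }\Sigma\text{ that covers }x.\tag{6}$$
*The solution $g(x)$ of least norm is a Borel function of $x$.*

### 6.3. The algorithm

For a surrogate $g$, the *energy* of a finite measure $\mu$ on $\mathcal B_2$ is
$$\mathcal E_g(\mu)=s\,\mu(\mathcal B_2)+\sup_\varphi\int\big(\varphi(g(x))-\varphi(x)\big)\,d\mu(x).$$
The supremum runs over the $3$-Lipschitz functions on $\mathcal B_2$ for which $\varphi+|\cdot|^2$ is convex. Our target is
$$\int\lambda(x,g(x))\,d\mu(x)\le\delta^2\,\mathcal E_g(\mu)\qquad\text{for all finite measures }\mu.\tag{7}$$
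Whether (7) holds depends only on the data collected so far.

Put $J=\lceil\log_2(32/(s\kappa\delta^2))\rceil$. Algorithm 1 also uses parameters $\beta$ and $\rho$, which are specified in Appendix A.5.

**Algorithm 1 (Construction of the surrogate).** Start with no data and an empty set of pairs, called *anchors*. Repeat the following round.

1. Define $g$ by Lemma 6.3, and write $\lambda(x)=\lambda(x,g(x))$. If (7) holds, return $g$.
2. Choose a measure $\mu$ that violates (7), scaled so that $\int\lambda\,d\mu=\delta^2$.
3. Choose $\ell\in\{2^{j-1}s:0\le j<J\}$ such that $A=\{x:\delta^2\ell<\lambda(x)\le2\delta^2\ell\}$ satisfies $\mu(A)\ge1/(4J\ell)$.
4. Choose a $\beta$-net among the pairs $(x,g(x))$, $x\in A$, for the distribution induced by $\mu(\cdot\mid A)$. Add each point of the net to the anchors, together with the $n$ copies obtained by adding $s$ to one input coordinate.
5. Refine every new reference that can be formed from the anchors.

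**Theorem 6.4 (Termination).** *Algorithm 1 is well defined. It returns a map satisfying (7) after at most $CJ^C\delta^{-n}\kappa^{-(n-1)/2}$ evaluations.*

## 7. Conclusion and Future Directions

For Euclidean nonexpansive systems with bounded states and noise in fixed dimension, we have determined the number of evaluations needed for guaranteed uncertainty propagation, up to a polylogarithmic factor. It is governed by the accuracy and the accumulated noise variance.

Three questions remain. First, Algorithm 1 solves optimization problems over measures, and we give no bound on its running time. Second, the exponent of the logarithm in our proof is of order $n^3$, so the result is asymptotic and the best exponent is unknown. Third, the proofs use the Euclidean inner product and $L\le1$. They do not cover other norms or expanding dynamics.

## Appendix A. Proofs

### A.1. Proof of Proposition 5.3

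Take $\rho$ and $h$ such that $1/\rho$ and $\rho/h$ are positive integers. Evaluate $f$ at the points $u\in h\mathbb Z^n\cap[-2,2]^n$ that have a coordinate in $\rho\mathbb Z$. There are at most $C\rho^{-1}h^{1-n}$ of them.

Let $g(x)$ be the least-norm $y\in\mathcal B_1$ such that $|y-f(u)|\le L|x-u|$ for all these $u$. The point $f(x)$ is feasible, so $g$ is well defined, and
$$|f(x)-g(x')|\le L\min_u\big(|x-u|+|u-x'|\big).$$

Let $x,x'\in\mathcal B_2$. If $|x-x'|<3\sqrt n\rho$, the minimum is at most $4\sqrt n\rho$. Otherwise, some point $b=(1-\tau)x+\tau x'$ with $\tau\in[1/3,2/3]$ has a coordinate in $\rho\mathbb Z$. Choose $u$ with $|u-b|\le\sqrt nh/2$. By Cauchy–Schwarz,
$$\big(|x-u|+|u-x'|\big)^2\le\frac{|x-u|^2}\tau+\frac{|u-x'|^2}{1-\tau}=|x-x'|^2+\frac{|u-b|^2}{\tau(1-\tau)}\le|x-x'|^2+2nh^2.$$
Induction gives
$$|x_t-\hat x_t|^2\le16n\rho^2+2nh^2\sum_{j=1}^tL^{2j}\le16n\rho^2+2nh^2H.$$
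Choose $\rho\asymp\delta$ and $h\asymp\delta/\sqrt H$ with small enough constants. ∎

### A.2. Proof of Theorem 6.1

We first show that a balanced family on an annulus nearly conserves a quadratic form.

**Lemma A.1.** *Let $p$ be $E$-balanced with radius $r$ under a nonzero measure $\nu$, and suppose that $|x|\ge r/6$ everywhere. Then there are a positive semidefinite matrix $G$ of operator norm $1$ and a function $b\ge0$ with $\int b\,d\nu\le CE$ such that*
$$|x^\top Gx'-y^\top Gy'|\le b+b'.$$

*Proof.* After rescaling, $r=1$, $\nu$ is a probability measure, and $p$ is $\varepsilon$-balanced for some $\varepsilon>0$.

Linear test functions show that the means satisfy $|\bar x-\bar y|\le\varepsilon$. Hence $\iint[p,p']\,d\nu\,d\nu=|\bar x|^2-|\bar y|^2\ge-2\varepsilon$. The positive part of $[p,p']$ has integral at most $2\varepsilon$. Therefore
$$\iint|[p,p']|\,d\nu\,d\nu\le6\varepsilon.\tag{8}$$

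Let $K_x=\{\int hx\,d\nu:|h|\le1\}$, where $h$ ranges over measurable real functions, and define $K_y$ in the same way. These are compact convex subsets of $\mathcal B_1$, with support functions $u\mapsto\int|\langle u,x\rangle|\,d\nu$ and $u\mapsto\int|\langle u,y\rangle|\,d\nu$. For a unit vector $u$, the function $|\langle u,\cdot\rangle|$ is an admissible test function. It follows that
$$K_y\subset K_x+\mathcal B_\varepsilon.$$

Since $\sum_i\int|x^{(i)}|\,d\nu\ge1/6$, some $v_0\in K_x$ has $|v_0|\ge1/(6k)$. Given $v_j=\int h_jx\,d\nu$, put $\tilde v_j=\int h_jy\,d\nu$, and choose $v_{j+1}\in K_x$ within distance $\varepsilon$ of $\tilde v_j$. Then, for every $j$,
$$|\langle v_j,x\rangle-\langle v_{j+1},y\rangle|\le b_0:=\varepsilon+\int|[p,p']|\,d\nu',\tag{9}$$
where the integral is over the primed variable. By (8), $\int b_0\,d\nu\le7\varepsilon$.

Also by (8),
$$|v_j|^2-|\tilde v_j|^2=\iint h_jh_j'\,[p,p']\,d\nu\,d\nu\le6\varepsilon,$$
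so $|v_{j+1}|^2\ge|v_j|^2-8\varepsilon$. With $I=\lceil1/(576k^2\varepsilon)\rceil$, we have $|v_j|^2\ge1/(72k^2)$ for $0\le j<I$. The matrix
$$G_0=\frac1I\sum_{j=0}^{I-1}v_jv_j^\top$$
therefore has norm at least $1/(72k^3)$.

Replacing each $v_j$ by $v_{j+1}$ changes $y^\top G_0y'$ by at most $2/I$. Thus (9) gives
$$|x^\top G_0x'-y^\top G_0y'|\le b_0+b_0'+2/I.$$
Take $G=G_0/\|G_0\|$ and $b=(b_0+1/I)/\|G_0\|$, and note that $1/I\le C\varepsilon$. ∎

We now prove Theorem 6.1 by induction on $k$. The case $k=0$ is trivial.

*Choosing a scale.* Remove from $A$ the points with $a>2\ell$. At least half of its mass remains, and there $|Q(p)|\le2a\le4\ell$.

If half of the remaining mass has $|x|^2\le16\ell$, then $|y|^2\le20\ell$ on that part, and it serves as $A'$. Otherwise, a dyadic decomposition gives a number $u$ with $16\ell\le u^2\le r^2$ and a subset $A_1$ of the remainder such that
$$\mu(A_1)\ge\mu(A)/(4J),\qquad u\le|x|\le2u\ \text{ on }A_1.$$
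On $A_1$, both $|x|^2$ and $|y|^2$ lie in $[u^2/2,5u^2]$.

*Localizing.* Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $[1/2,5]$ and has compact support in $(1/4,9)$. Put
$$\chi(x)=\chi_0(|x|^2/u^2),\qquad d\nu=\chi(x)\chi(y)\,d\mu,$$
and restrict $\Omega$ to the set where this density is positive. Then $\nu=\mu$ on $A_1$.

We claim that $p$ is $CE$-balanced with radius $3u$ under $\nu$. Condition 1 is inherited. For condition 2, let $\varphi$ be a test function on $\mathcal B_{3u}$, normalized by $\varphi(0)=0$. Then $|\varphi|\le9u^2$ and $|\nabla\varphi|\le3u$. The first and second derivatives of $\chi^2$ are bounded by $C/u$ and $C/u^2$. By the product rule, $\psi=\chi^2\varphi$, extended by zero, is $Cu$-Lipschitz and has distributional Hessian at least $-C\,\mathrm{Id}$. Hence $\psi/C$ is a test function on $\mathcal B_r$. Moreover,
$$\chi(x)\chi(y)\big(\varphi(y)-\varphi(x)\big)=\psi(y)-\psi(x)+\big(\chi(x)-\chi(y)\big)\big((\chi\varphi)(x)+(\chi\varphi)(y)\big).$$
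Since $|\chi(x)-\chi(y)|\le C|Q(p)|/u^2$, the last term is at most $Ca$ in absolute value. Integrating against $\mu$ over the original space proves the claim.

*Removing a dimension.* Apply Lemma A.1 to $\nu$, and put
$$S=(\mathrm{Id}-G)^{1/2},\qquad\tilde p=(Sx,Sy).$$
The matrix $S$ has norm at most $1$, and its range lies in a subspace of dimension $k-1$. Furthermore,
$$\big|[p,p']-[\tilde p,\tilde p']\big|\le b+b'.\tag{10}$$
Thus $\tilde p$ satisfies condition 1 with $a+b$ in place of $a$. It satisfies condition 2 because $\varphi\circ S$ is a test function whenever $\varphi$ is. Consequently there is a constant $C_*\ge2$ such that $\tilde p$ is $C_*E$-balanced with radius $3u$ and $\int b\,d\nu\le C_*E$.

Set $\ell'=8C_*J\ell$ and $A_2=A_1\cap\{b\le\ell'\}$. Markov's inequality gives
$$\nu(A_2)\ge\mu(A)/(8J)\ge C_*E/\ell'.$$
Also $\ell'\ge9\ell\ge2^{-J}(3u)^2$. Apply the induction hypothesis to $\tilde p$, $A_2$ and $\ell'$, and conclude with (10). ∎

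### A.3. Proof of Proposition 6.2

Write $\ell=\ell_\Sigma$, $e=e_\Sigma$ and $h=\rho\sq\kappa$ with $\sq\kappa:=\kappa^{1/2}$. We take $c_0$ small enough for the inequalities below.

**Step 1: coordinates.** For a pair $p$, let $\theta(p)$ be the coordinates of its input, and define $w(p)\in\mathbb R^n$ by
$$w_i(p)=2[p-p_0,p_i-p_0]+2n\ell\,\theta_i(p).$$
Consider a difference $\Delta p$ of two pairs, with corresponding differences $\Delta\theta$ and $\Delta w$. The pair $z=\sum_i\Delta\theta_i(p_i-p_0)$ has the same input as $\Delta p$, so $Q(\Delta p-z)\le0$. By polarization, $|Q(z)|\le\frac32n\ell|\Delta\theta|^2$. Hence
$$Q(\Delta p)\le2[\Delta p,z]-Q(z)\le\langle\Delta w,\Delta\theta\rangle.\tag{11}$$

By (2), the numbers $Q(p-p_i)+2D(p)+2\ell$ are nonnegative. Their average is $e(p)+2D(p)-\ell$. Also,
$$2[p-p_0,p_i-p_0]=Q(p-p_0)-Q(p-p_i)+Q(p_i-p_0).$$
It follows that
$$e(p)+2D(p)\ge\ell\qquad\text{for every }p,\tag{12}$$
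$$\ell+|w(p)|\le C\big(e(p)+2D(p)\big)\qquad\text{if }\theta(p)\in[-3,3]^n.\tag{13}$$

Let $M$ range over $\ell,2\ell,4\ell,\dots,M_*$, where $M_*$ is a sufficiently large constant multiple of $1+\ell$, rounded up to this sequence. There are at most $C\log(2/s)$ such scales. For each one, define the affine map $\pi=\theta+w/M$. By (11),
$$\|\Delta p\|_M^2:=|\Delta\pi|^2-\frac4MQ(\Delta p)\ \ge\ |\Delta\theta-\Delta w/M|^2.\tag{14}$$
Thus $\|\cdot\|_M$ is a seminorm, and $2|\Delta\theta|\le|\Delta\pi|+\|\Delta p\|_M$.

If $\Delta\pi=0$, then $Q(\Delta p)\le-M|\Delta\theta|^2$. If also $\Delta\theta=0$, then $Q(\Delta p)=-|\Delta y|^2$. So $Q$ is negative definite on the kernel of the linear part of $\pi$. Since $Q$ has signature $(n,n)$, this kernel has dimension exactly $n$, and $\pi$ is onto.

**Step 2: evaluations.** Let $p(\theta)$ be the graph point of $f$ whose input has coordinates $\theta$. First evaluate it for all $\theta\in\{-3,3\}^n$.

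Next fix $M$. By (11), the map $F(\theta)=\pi(p(\theta))$ satisfies
$$\langle\Delta F,\Delta\theta\rangle\ge|\Delta\theta|^2.$$
It is $C/s$-Lipschitz, and $|F(0)|\le C/s$. A continuous strongly monotone map is onto, so for $|u|\le C$ the equation $F(\theta^*)=u$ has a solution, and $|\theta^*|\le C/s$.

If $|F(\theta)-u|>h/2$, then the half-space $\{\theta':\langle F(\theta)-u,\theta'-\theta\rangle\le0\}$ contains the ball of radius $chs^2$ about $\theta^*$. The ellipsoid method therefore finds a graph point with $|\pi-u|\le h/2$ in at most $C\log(2/(hs))$ evaluations.

Let the *walls* be the points of $[-4,4]^n$ with a coordinate in $\rho\mathbb Z$. Perform the preceding search for every $u\in h\mathbb Z^n$ within sup-norm distance $2h$ of the walls, and call the resulting graph points *nodes*. There are at most $C\rho^{-1}h^{1-n}$ searches per scale, which gives the stated count. From now on, $\Gamma$ includes these data.

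Fix a wall point $u$. Each open orthant about $u$ contains the $\pi$-image of a node within sup-norm distance $5h/2$ of $u$. Some convex combination $q$ of these nodes therefore has $\pi(q)=u$. By (1) and (14),
$$Q(q-p)\ge-D_0\quad\text{for all }p\in\Gamma,\qquad\text{where }D_0=2nMh^2.\tag{15}$$

**Step 3: a good pair on every fiber.** Fix $M$ and $u\in[-3,3]^n$, and let $\mathcal V=\pi^{-1}(u)$. Call $p\in\Gamma$ *far* if $|\pi(p)-u|\ge2\sqrt n\rho$. We claim that some $\hat p\in\mathcal V$ satisfies
$$Q(\hat p-p)\ge-2D_0\qquad\text{for all far }p.\tag{16}$$
Each constraint defines a compact subset of $\mathcal V$. It is therefore enough to treat finitely many far pairs $p^1,\dots,p^k$.

Suppose that $\max_{q\in\mathcal V}\min_jQ(q-p^j)=-K$ with $K>0$. The optimality condition for this concave problem gives convex weights $\alpha_j$ such that
$$\Psi:=\sum_j\alpha_jQ(\cdot-p^j)\le-K\quad\text{on }\mathcal V.$$
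By (1), $\Psi=Q(\cdot-\bar p)+v$, where $\bar p=\sum_j\alpha_jp^j$ and $v=\sum_j\alpha_jQ(p^j-\bar p)$.

The function $Q(\cdot-\bar p)$ is nonnegative somewhere on $\mathcal V$, since otherwise $Q$ would be negative definite on a space of dimension $n+1$. Hence $v\le-K$. As $\sum_j\alpha_j\Psi(p^j)=2v$, some $p=p^j$ has $\Psi(p)\le-K$.

The segment from $u$ to $\pi(p)$ meets a wall at a parameter $\tau\in[0,1/2]$. Let $q$ be the pair in (15) for that wall point, and write $q=(1-\tau)q'+\tau p$. Then $q'\in\mathcal V$, and
$$-D_0\le\Psi(q)=(1-\tau)\Psi(q')+\tau\Psi(p)-\frac\tau{1-\tau}Q(q-p)\le-K+D_0.$$
Thus $K\le2D_0$, which proves (16).

To handle a pair $p\in\Gamma$ that is not far, choose a far node $q$ with $|\pi(q)-u|\le C\rho$. By (16), $\|\hat p-q\|_M\le C\rho$. Since $Q(p-q)\ge0$, also $\|p-q\|_M\le C\rho$. Hence $\|\hat p-p\|_M\le C\rho$. By (14), $Q(\hat p-p)\ge-CM\rho^2$, and the inputs of $\hat p$ and $p$ differ by at most $C\rho$.

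We conclude that there is a constant $C_1$ such that, for all $p\in\Gamma$,
$$Q(\hat p-p)\ge\begin{cases}-C_1M\rho^2&\text{always},\\ -C_1Mh^2&\text{if the inputs differ by more than }C_1\rho.\end{cases}\tag{17}$$

**Step 4: prescribing the input.** Fix a covered input $x$ with coordinates $\hat\theta\in[-2,2]^n$. To each $\zeta\in\mathbb R^n$ we attach a pair $p_\zeta$ and a number $k_\zeta\ge0$. Write
$$\Delta_\zeta=\theta(p_\zeta)-\hat\theta,\qquad e_\zeta=e(p_\zeta)+2k_\zeta.$$

- If $|\zeta|\le M_*$, let $M$ be the least scale with $M\ge|\zeta|$. Let $p_\zeta$ be the pair from Step 3 for $u=\hat\theta+\zeta/M$, and put $k_\zeta=M|\Delta_\zeta|^2/2$. Note that $w(p_\zeta)-\zeta=-M\Delta_\zeta$.
- If $|\zeta|>M_*$, let $p_\zeta$ be the evaluated graph point at a vertex of $[-3,3]^n$ whose signs agree with those of $\zeta$, and put $k_\zeta=0$. Here $\langle\zeta,\Delta_\zeta\rangle\ge|\zeta|$ and $\langle w(p_\zeta),\Delta_\zeta\rangle\le C(1+\ell)\le M_*$.

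In both cases,
$$\gamma_\zeta:=\langle w(p_\zeta),\Delta_\zeta\rangle+2k_\zeta\le\langle\zeta,\Delta_\zeta\rangle.\tag{18}$$

We next check that $e_\zeta\ge c\ell$ and that, for all $p'=(x',y')\in\Gamma$,
$$Q(p_\zeta-p')+k_\zeta\ge\begin{cases}-C\rho^2e_\zeta&\text{always},\\ -Ch^2e_\zeta&\text{if }|x-x'|>\delta.\end{cases}\tag{19}$$
Suppose first that $|\zeta|>M_*$, or that $|\zeta|\le M_*$ and $|\Delta_\zeta|^2\ge2C_1\rho^2$. Then $D(p_\zeta)\le k_\zeta$. The left side of (19) is nonnegative, and $e_\zeta\ge\ell$ by (12).

In the remaining case, $|\Delta_\zeta|\le C\rho\le1/4$. Hence
$$M\le\ell+2|\zeta|\le\ell+2|w(p_\zeta)|+M/2.$$
By (13) and (17), $M\le C\big(e(p_\zeta)+2C_1M\rho^2\big)$. Absorbing the last term gives $\ell\le M\le Ce_\zeta$. The input of $p_\zeta$ is within $C\rho$ of $x$, and $\rho\le c_0\delta$. So (17) implies (19).

Put $\eta=\frac12h^2\inf_\zeta e_\zeta>0$. We claim that some finitely supported distribution of $\zeta$ has
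$$\mathbb E\Delta_\zeta=0,\qquad\mathbb E\gamma_\zeta\le\eta.$$
Consider the convex function $\Phi(u)=\inf\{\mathbb E\gamma_\zeta:\mathbb E\Delta_\zeta=u\}$. Because of the vertices, its domain contains a neighborhood of $0$. If the claim failed, then $\Phi(0)\ge\eta$, and $\Phi$ would have a subgradient $\zeta$ at $0$. That would give $\gamma_\zeta\ge\eta+\langle\zeta,\Delta_\zeta\rangle$, contradicting (18).

For this distribution, let $\hat p=\mathbb Ep_\zeta$ and $v=\mathbb EQ(p_\zeta-\hat p)$. The input of $\hat p$ is $x$. By (11),
$$v+2\mathbb Ek_\zeta\le\mathbb E\gamma_\zeta\le\eta.$$
By (1), $\mathbb Ee_\zeta=e(\hat p)+v+2\mathbb Ek_\zeta\le e(\hat p)+\eta$. Therefore $0<\mathbb Ee_\zeta\le2e(\hat p)$ and $\eta\le h^2e(\hat p)$.

Finally, (1) gives $Q(\hat p-p')\ge\mathbb E\big(Q(p_\zeta-p')+k_\zeta\big)-\eta$. Averaging (19) and using $h^2=\kappa\rho^2$ yields $\lambda(\hat p)\le C_0\rho^2e(\hat p)$. ∎

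### A.4. Proof of Lemma 6.3

If no reference covers $x$, take $y=0$. Otherwise, number the covering references $1,\dots,k$, where $k\le m$. Let $q_j$ be the pair with input $x$ that Proposition 6.2 gives for reference $j$. Put
$$\lambda_j=C_0\rho^2e_j(q_j)>0,\qquad\Lambda=\Big(\sum_j\lambda_j^{-1}\Big)^{-1},\qquad p=\sum_j\frac\Lambda{\lambda_j}q_j.$$
Convexity gives $\lambda(p)\le m\Lambda$. By (12), $e_j(q_i)\ge-2\lambda_i$. Concavity then gives
$$e_j(p)\ge\frac\Lambda{C_0\rho^2}-2m\Lambda\ge\frac\Lambda{2C_0\rho^2},$$
which proves (6). Projecting the output of $p$ onto $\mathcal B_1$ does not increase $\lambda$ and does not decrease any $e_j$.

The set of covering references is constant on each of finitely many Borel sets of inputs. On each of them, the solutions of (6) in $\mathcal B_1$ form a correspondence with relatively closed graph and nonempty compact convex values. Its least-norm selection is Borel. ∎

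### A.5. Proof of Theorem 6.4

We use
$$\beta=cJ^{-(n+1)},\qquad m=\big\lceil CJ^{(3n+5)(n+1)}\big\rceil,\qquad\rho\asymp\delta\,(mJ^{n+1})^{-1/2},$$
with $1/\rho$ an integer. The constants are chosen in this order, as required below. In particular, $\rho$ is small enough for Proposition 6.2 and Lemma 6.3. We analyze the rounds that start with at most $m$ refined references, and show at the end that all rounds do.

*Step 3 of the algorithm is possible.* In a round that does not terminate, $\mathcal E_g(\mu)<1$, so $s\mu(\mathcal B_2)\le1$. The points with $\lambda\le s\delta^2/2$ contribute at most $\delta^2/2$ to $\int\lambda\,d\mu$. Since $\lambda\le4/\kappa$, the $J$ dyadic classes cover all other points. One class contributes at least $\delta^2/(2J)$. For this class,
$$\frac1{4J\ell}\le\mu(A)\le\frac1\ell.\tag{20}$$

*Different rounds form one balanced family.* Suppose that $R$ rounds choose the same $\ell$. Index their data by $i$. Let $(\Omega,\mu)$ be the disjoint union of the spaces $(\mathcal B_2,\mu_i)$. On the $i$th copy, put $p=(x,g_i(x))$ and $\lambda=\lambda_i(x)$.

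By Brouwer's theorem, $f$ has a fixed point $x^*\in\mathcal B_1$. Put $p^*=(x^*,x^*)$ and
$$a=\tfrac12Q(p-p^*)+\lambda.$$
Defects do not increase as data are added. So $Q(p-p^*)\ge-\lambda$, and (2) gives $Q(p-p')\ge-2\lambda-2\lambda'$ even for pairs from different rounds. It follows that
$$a\ge\lambda/2\ge0,\qquad Q(p-p^*)\ge-2a,\qquad[p-p^*,p'-p^*]\le a+a'.$$
The test function $-\frac12|\cdot-x^*|^2$ in the energy gives $\int a\,d\mu\le2R$. The energy also bounds the integrals in condition 2 of Definition 1 by $R$. Thus $p-p^*$ is $2R$-balanced with radius $3$.

*Many rounds meet one parallelotope.* By (20), Theorem 6.1 applies to the union of the sets $A_i$, with $8J\ell$ in place of $\ell$. If the constant in $\beta$ is small enough, it gives a subset $A'$ with
$$\mu(A')\ge2\beta R/\ell,\qquad|[p-p^*,p'-p^*]|\le CJ^{n+1}\ell\ \text{ on }A'\times A'.$$

Among the vectors $p-p^*$ arising from $A'$, choose a basis $b_1,\dots,b_k$ of their span whose determinant is at least half the supremum in absolute value. By Cramer's rule, all pairs from $A'$ lie in the parallelotope
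$$\mathcal Z=p^*+\Big\{\sum_jt_jb_j:|t_j|\le2\Big\}.$$
Any $q,q'\in\mathcal Z$ satisfy
$$|Q(q-q')|\le CJ^{n+1}\ell.\tag{21}$$

By the upper bound in (20), at least $\beta R$ of the rounds have $\mu_i(A'\cap A_i)\ge\beta/\ell\ge\beta\mu_i(A_i)$. In each of these rounds, the net contains a point of $\mathcal Z$. List one such point per round as $q_1,q_2,\dots$, in chronological order.

*Volumes double.* Among the references formed from $q_1,\dots,q_j$ and their shifted copies, let $\Sigma_j$ have an input simplex of maximal volume $v_j$. Then
$$s^n/n!\le v_1\le v_j\le C,$$
and $\Sigma_j$ is refined before the round of $q_{j+1}$.

A shift of the input by $s$ changes (21) by at most $Cs$. It increases the defect by at most $6s$, because consistent pairs at input distance more than $3$ contribute nothing to the new defect. Since $s\le2\ell$ and $D(q_i)\le2\delta^2\ell$, we obtain
$$\ell_{\Sigma_j}\le CJ^{n+1}\ell,\qquad e_{\Sigma_j}(q_{j+1})\le CJ^{n+1}\ell.$$

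Suppose that $\Sigma_j$ covered the input of $q_{j+1}$. In the round of $q_{j+1}$, inequality (6) would give
$$\delta^2\ell<\lambda(q_{j+1})\le Cm\rho^2J^{n+1}\ell.$$
The choice of $\rho$ excludes this. Hence some coordinate $\theta_i$ of that input exceeds $2$ in absolute value. Replacing vertex $i$ by this input shows that $v_{j+1}>2v_j$. Consequently $\beta R\le CJ$.

*Counting.* There are $J$ possible values of $\ell$, so at most $CJ^{n+3}$ of the analyzed rounds fail to terminate. They create at most $CJ^{n+3}\beta^{-2}\le CJ^{3n+5}$ anchors. The constants in these two bounds do not depend on the constant in $m$. We may therefore choose $m$ to bound the number of references formed from these anchors. By induction, every round starts with at most $m$ refined references, and the algorithm terminates. Multiplying the cost in Proposition 6.2 by $m$ gives the theorem. ∎

### A.6. Proof of Theorem 5.2

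Run Algorithm 1 with $s=1/T$ and $\kappa=1/(13+3V)$. Let $\mu$ be the sum of the distributions of $\hat x_0,\dots,\hat x_{T-1}$.

Let $\varphi$ be a test function in the energy, and put $b_t=\mathbb E[\xi_{t+1}\mid\mathcal F_t]$. The Lipschitz bound, together with Jensen's inequality for $\varphi+|\cdot|^2$, gives
$$\varphi(g(\hat x_t))\le\varphi(g(\hat x_t)+b_t)+3|b_t|\le\mathbb E\big[\varphi(\hat x_{t+1})+|\xi_{t+1}|^2\mid\mathcal F_t\big]+3|b_t|.$$
The oscillation of $\varphi$ on $\mathcal B_2$ is at most $12$. Summing over $t$ yields $\mathcal E_g(\mu)\le13+3V$. With $\lambda_t=\lambda(\hat x_t,g(\hat x_t))$, inequality (7) gives
$$\kappa\sum_{t<T}\mathbb E\lambda_t\le\delta^2.$$

Let $\Delta_t=|x_t-\hat x_t|$, so that $\Delta_{t+1}=|f(x_t)-g(\hat x_t)|$. If $\Delta_t>\delta$, then (5) gives $\Delta_{t+1}^2\le\Delta_t^2+\kappa\lambda_t$. If $\Delta_t\le\delta$, apply (5) to a point at distance $2\delta$ from $\hat x_t$. This gives
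$$\Delta_{t+1}^2\le\Big(\sqrt{4\delta^2+\kappa\lambda_t}+3\delta\Big)^2\le26\delta^2+2\kappa\lambda_t.$$
Hence $\max_{t\le T}\Delta_t^2\le26\delta^2+2\kappa\sum_{t<T}\lambda_t$, and the right side has expectation at most $28\delta^2$. Replace $\delta$ by $\delta/6$ and use Theorem 6.4. ∎

### A.7. Proof of Theorem 5.1

**Upper bound.** Put $T'=\min\{T,\lceil H\ln(12/\delta)\rceil\}$. Apply Theorem 5.2 with horizon $T'$, accuracy $\delta/3$ and $V=\sigma^2T'$. Quantize the distribution of each $\hat x_t$ on a $\delta/3$-net of $\mathcal B_2$, which needs no evaluations.

If $T'<T$, then $H=1/(1-L)$. For $t>T'$, coupling the last $T'$ noise vectors gives
$$\mathbb W_2(\mathbb P_t,\mathbb P_{T'})\le4L^{T'}\le\delta/3.$$
We may therefore return $\hat{\mathbb P}_{T'}$ at all later times.

**Lower bound for one step.** Let $x_0$ be uniform on $\mathcal B_1$. Run an algorithm on $f=0$, and suppose that it evaluates $f$ on a set $U$ of at most $N$ points. It receives the same answers from the admissible map whose first component is
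$$\min\{5\delta,\ \operatorname{dist}(x,U)/2\}$$
and whose other components vanish.

If $N(10\delta)^n\le1/2$, then the means of $x_1$ in the two systems differ by more than $2\delta$. Since $\mathbb W_2$ bounds the distance between means, one output cannot be correct for both. Hence $N\ge c\delta^{-n}$, for any noise distribution. This proves the theorem when $n=1$ or $\sigma^2H<16$.

**Lower bound for many steps.** Assume that $\sigma^2H\ge16$ and that $n=d+q$ with $d,q\ge1$. Put $\gamma=1/H$, so that $\gamma\le1/16$ and $1-\gamma\le L$. Write
$$x=(z,v),\qquad z\in\mathbb R,\qquad v=(u,\omega)\in\mathbb R^{d-1}\times\mathbb R^q.$$
Let $S(v)=\frac14(\omega_1,u_1,\dots,u_{d-2})\in\mathbb R^{d-1}$, which is empty if $d=1$.

For a real function $\phi$ with $|\Delta\phi|\le\gamma|\Delta z|+\frac12\sqrt\gamma\,|\Delta v|$, let $f_\phi(z,v)$ be the projection onto $\mathcal B_1$ of
$$\big((1-3\gamma)z+\phi(z,v),\ S(v),\ 0\big).$$
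This map is $(1-\gamma)$-Lipschitz. Indeed, for $a,b\ge0$,
$$\Big((1-2\gamma)a+\tfrac12\sqrt\gamma\,b\Big)^2+\tfrac1{16}b^2\le(1-3\gamma+4\gamma^2)a^2+\Big(\tfrac5{16}+\tfrac\gamma4\Big)b^2\le(1-\gamma)^2(a^2+b^2).$$

Let $\xi_t=(0,0,\omega_t)$, with $\omega_t$ uniform on $[-\sigma/\sqrt q,\sigma/\sqrt q]^q$. Choose the initial coordinates independently:

- $z_0$ is uniform on $[-1/2,1/2]$;
- $\omega_0$ has the distribution of the noise;
- the $i$th coordinate of $u_0$ is uniform on $4^{-i}[-\sigma/\sqrt q,\sigma/\sqrt q]$.

If $0\le\phi\le\gamma$, the projection is never active along trajectories. The process $v_t$ then does not depend on $\phi$ or $z_0$. At each time it is uniform on a box of volume at least $c\sigma^{n-1}$.

Run the algorithm on $f_0$, and let $(z^i,v^i)$ be its at most $N$ evaluation points. Put $r=200\delta\le1$ and
$$\phi(z,v)=\min\Big\{\gamma r,\ \min_i\Big(\gamma|z-z^i|+\tfrac12\sqrt\gamma\,|v-v^i|\Big)\Big\}.$$
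The algorithm cannot distinguish $f_\phi$ from $f_0$. The set $\{\phi<\gamma r\}$ has volume at most $CNr^n\gamma^{(n-1)/2}$.

Under $f_0$, the first coordinate is $\bar z_t=(1-3\gamma)^tz_0$. For $t\le H/8$, the density of $(\bar z_t,v_t)$ is at most $C\sigma^{1-n}$. Suppose that $N\le c\,\delta^{-n}(\sigma^2H)^{(n-1)/2}$ with $c$ small. Then $\mathbb E\phi(\bar z_t,v_t)\ge\gamma r/2$ at all these times.

Let $z_t$ be the first coordinate under $f_\phi$. The difference $z_t-\bar z_t$ is nonnegative and satisfies
$$z_{t+1}-\bar z_{t+1}\ge(1-4\gamma)(z_t-\bar z_t)+\phi(\bar z_t,v_t).$$
At $t=\lfloor H/8\rfloor$, we have $t\ge H/16$ and $(1-4\gamma)^t\ge1/2$. Therefore
$$\mathbb E(z_t-\bar z_t)\ge t\gamma r/4\ge r/64>2\delta,$$
and the algorithm fails on one of the two systems. ∎

### A.8. Proof of Corollary 5.4

The outputs $y_t=f(x_t)$ form a Markov chain on $\mathcal B_1$, with $y_{t+1}=f(y_t+\xi_{t+1})$. We bound its mixing time by the shifted-noise argument of [20].

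Put $T_0=\lceil4/\sigma^2\rceil$, and start two copies of the chain at arbitrary points. Drive them by the same noise, but at each step shift the second copy toward the first by at most $2/T_0$. By nonexpansiveness, they meet within $T_0$ steps. The shifted noise sequence has relative entropy at most
$$T_0\,\frac{(2/T_0)^2}{2\sigma^2}\le\frac12$$
with respect to the Gaussian one. By Pinsker's inequality, any two $T_0$-step transition distributions are within total variation distance $1/2$.

Hence there is a unique stationary distribution. Put $k=\lceil2\log_2(8/\delta)\rceil$ and $T'=kT_0+1$. The stationary distribution of $x_t$, and every $\mathbb P_t$ with $t\ge T'$, lie within $\mathbb W_2$-distance $2\cdot2^{-k/2}\le\delta/4$ of $\mathbb P_{T'}$.

Let $K=C\sqrt{\log(2T'/\delta)}\ge1$, and replace $\xi_t$ by the centered vector $\xi_t'=\xi_t\mathbf 1_{\{|\xi_t|\le K\}}$. Up to time $T'$, this changes the state in $L^2$ by at most $T'\|\xi_1-\xi_1'\|_{L^2}\le\delta/4$.

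Apply Theorem 5.2 to the map $x\mapsto f(Kx)/K$ and the noise $\xi_t'/K$, with horizon $T'$ and accuracy $\delta/(4K)$. We may take
$$V=\min\{n\sigma^2,1\}\,T'\le C\log(2/\delta).$$
Scaling back and quantizing with error $\delta/4$ completes the proof. ∎
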